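# Subcarrier Selection in Optical OFDM and an Exponential Gain over Schoenberg's Curve in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier coefficients of a unit-mean optical intensity on a set of $n$ tones fill the convex hull of a closed curve in $\mathbb R^{2n}$. For the first $n$ tones, weighted by $1/k$, this is Schoenberg's curve, which has the largest hull among closed *convex* curves of given length. We determine the order of the gain available without convexity. For all large $n$, another choice of $n$ tones gives a curve of the same length whose hull is $e^{cn}$ times larger, while no curve gains more than $\pi^{2n}$. Nudel'man's bound for convex arcs is likewise exceeded by an exponential factor in all large dimensions. If only the top $M$ tones may be moved, and $M/n$ is below a small constant, the best gain is $\exp(\Theta(M\log(n/M)))$. If one uniformly chosen tone out of the first $n+1$ is reserved, the mean gain is $n^{2\sqrt2-2+o(1)}$. The logarithms of these factors are high-SNR capacity gains for an intensity channel with frequency response $1/k$ whose unused tones are unconstrained.

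## 1. Introduction

Shannon's water-filling solution [1] tells a power-limited system which subcarriers to use: if only $n$ are allowed, it should take the $n$ strongest. In optical intensity modulation, the input is instead nonnegative with a fixed mean. This constraint couples the subcarriers, and the capacity at high signal-to-noise ratio (SNR) is governed by the volume of a convex body.

You and Kahn [2] bounded the capacity of such a system through the trigonometric moment body. Haghighatshoar, Jung and Caire [3] used the volume of this body for both lower and upper capacity bounds, and they also studied tone reservation. They took the volume from Schoenberg [4], whose theorem they quote as saying that the moment curve has the largest convex hull among all periodic curves of the same length. Schoenberg proved this for the curve with weights $1/k$, and only among *convex* curves, those that cross no hyperplane of $\mathbb R^d$ more than $d$ times. The capacity bounds in [3] use only his volume formula. The unrestricted statement matters, however, because it would imply that the strongest tones remain the best ones on a low-pass intensity channel.

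The problem of maximizing the hull of a curve of given length goes back to Bonnesen and Fenchel [5]. Nudel'man [6] solved it for convex arcs. The recent survey [7] lists the general problem as open and attributes to Zalgaller [8] the conjecture that Nudel'man's arcs are optimal among all curves. Tilli [9] proved upper bounds for connected sets.

**Contribution.** We show that in high dimension convex curves miss the optimum by an exponential factor. The better curves are obtained by moving a small fraction of the tones to higher frequencies. The reason is that a typical moment vector, although close to the boundary of the moment body, is represented by an intensity that stays well above zero on many short intervals. Higher tones can use these intervals. We also find the exact exponent of the mean gain from one reserved tone. The matching exponential upper bound is a short consequence of a theorem of Gao and Vitale [10], and we claim no priority for its order. We do not determine the best exponential rate, and we make no claim about any particular small dimension.

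## 2. Statement of the Problem

### 2.1 Basic Setup

Write $[n]=\{1,\dots,n\}$ and $z=e^{2\pi it}$ for $t\in\mathbb R/\mathbb Z$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

An intensity is a probability measure $\mu$ on $\mathbb R/\mathbb Z$, with coefficients $\hat\mu(k)=\int z^{-k}d\mu$. For a set $S$ of $n$ positive integers, define
$$\mathcal E_S=\{(\hat\mu(k))_{k\in S}:\mu\text{ an intensity}\},\qquad \gamma_S(t)=(z^{-k}/k)_{k\in S},$$
both in $\mathbb C^n=\mathbb R^{2n}$. We abbreviate $\mathcal E_n=\mathcal E_{[n]}$. Each $\gamma_S$ has length $2\pi\sqrt n$. The *gain* of $S$ is
$$G(S)=\frac{\operatorname{vol}(\operatorname{co}\gamma_S)}{\operatorname{vol}(\operatorname{co}\gamma_{[n]})}=\frac{\operatorname{vol}\mathcal E_S}{\operatorname{vol}\mathcal E_n}\cdot\frac{(n!)^2}{\prod_{k\in S}k^2}.\tag{1}$$

For a rectifiable curve in $\mathbb R^d$, put $\iota(\gamma)=\operatorname{vol}(\operatorname{co}\gamma)/\operatorname{length}(\gamma)^d$. Its maximum over closed convex curves in $\mathbb R^{2n}$ is [4]
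$$\sigma_{2n}=\iota(\gamma_{[n]})=\big[(2\pi n)^n\,n!\,(2n)!\big]^{-1}.$$
Its maximum over convex arcs is [6, 7]
$$\nu_{2n}=\big[(\pi n)^n(2n)!\,(2n-1)!!\big]^{-1},\qquad \nu_{2n+1}=\big[\pi^nn!\,(2n+1)!\,(2n+1)^{n+1/2}\big]^{-1}.$$

### 2.2 Results for a Large Number of Subcarriers

**Theorem 2.1.** There are $\epsilon_0,C>0$ such that the following holds for $1\le M\le\epsilon_0n$, with $\ell=\log(n/M)$.

(a) Some $n$-element set with $[n-M]\subset S\subset[1,ne^{C\sqrt\ell}]$ satisfies
$$\log G(S)\ge M\big(\tfrac34\ell-C\sqrt\ell\big).$$

(b) Every $n$-element set $S\supset[n-M]$ satisfies $\log G(S)\le M(\ell+\log\ell+C)$.

**Theorem 2.2.** There are $c,C>0$ with the following properties.

(a) For all large $n$, some $n$-element set $S\subset[1,Cn]$ satisfies $\iota(\gamma_S)\ge e^{cn}\sigma_{2n}$.

(b) For all large $d$, some closed curve in $\mathbb R^d$ satisfies $\iota(\gamma)\ge e^{cd}\nu_d$.

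(c) Every rectifiable curve in $\mathbb R^{2n}$ satisfies $\iota(\gamma)\le\pi^{2n}\sigma_{2n}$.

**Theorem 2.3.** As $N\to\infty$,
$$N^{2\sqrt2-2-o(1)}\le\frac1N\sum_{k=1}^NG([N]\setminus\{k\})\le CN^{2\sqrt2-2}.$$

Theorems 2.1 and 2.2 are proved in Section 4. Theorem 2.3 is proved independently in Section 6.

## 3. Encoding Space

We use the following standard facts on orthogonal polynomials [11]. The interior of $\mathcal E_m$ is diffeomorphic to the open polydisc of Verblunsky coefficients $(\alpha_0,\dots,\alpha_{m-1})$. The monic orthogonal polynomials and their reversals satisfy
$$\Phi_{k+1}=z\Phi_k-\bar\alpha_k\Phi_k^*,\qquad \Phi^*_{k+1}=\Phi_k^*-\alpha_kz\Phi_k,\qquad \Phi_0=\Phi_0^*=1,\tag{2}$$
and $|\Phi_k|=|\Phi_k^*|$ on the circle. For any $\mu$ representing the moment vector $\mathbf x$, and for $k\le m$,
$$\rho_k:=\prod_{l<k}(1-|\alpha_l|^2)=\int|\Phi_k|^2d\mu=\min_{P\text{ monic},\ \deg P=k}\int|P|^2d\mu.\tag{3}$$
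One representing intensity has the Bernstein–Szegő density $w=\rho_m/|\Phi_m|^2$. Finally, $\hat\mu(k+1)$ equals $\rho_k\alpha_k$ plus a function of $\alpha_0,\dots,\alpha_{k-1}$.

The last fact shows that the Jacobian of $\alpha\mapsto\mathbf x$ is $\prod_{k<m}\rho_k^2$. Hence
$$\operatorname{vol}\mathcal E_n=\pi^n/(2n-1)!!.\tag{4}$$
Under the uniform law $\mathbb P_n$ on $\mathcal E_n$, the $\alpha_l$ are therefore independent and rotation invariant. With $h=n-l$,
$$|\alpha_l|^2\sim\operatorname{Beta}(1,2h-1),\qquad \mathbb E|\alpha_l|^2=\frac1{2h},\qquad \mathbb E|\alpha_l|^4\le\frac1{2h^2}.\tag{5}$$
This law is invariant under translations of $\mu$ in time.

**Proposition 3.1.** Let $m=n-M$, and let $S\supset[m]$ have $n$ elements. Let $\mathcal F_S(\mathbf x)\subset\mathbb C^M$ be the fibre of $\mathcal E_S$ over $\mathbf x\in\mathcal E_m$. Under $\mathbb P_n$,
$$\frac{\operatorname{vol}\mathcal E_S}{\operatorname{vol}\mathcal E_n}=\frac1{\operatorname{vol}\mathcal E_M}\,\mathbb E\,\frac{\operatorname{vol}\mathcal F_S(\mathbf x)}{\rho_m^{2M}}.\tag{6}$$
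Moreover, for every $t$ and every positive integer $b$,
$$\mathbb E\,\frac1{w(t)}=\frac nM,\qquad \mathbb E\rho_m^{2b}\le\Big(\frac{M+b}n\Big)^b.\tag{7}$$

*Proof.* Integrating the Jacobian over the last $M$ coefficients shows that $\mathbf x$ has density $\rho_m^{2M}\operatorname{vol}\mathcal E_M/\operatorname{vol}\mathcal E_n$. This gives (6). By (2) and rotation invariance,
$$\mathbb E\frac1{w(t)}=\prod_{l<m}\mathbb E\frac{1+|\alpha_l|^2}{1-|\alpha_l|^2}=\prod_{h=M+1}^n\frac h{h-1}=\frac nM.$$
Similarly,
$$\mathbb E\rho_m^{2b}=\prod_{h=M+1}^n\frac{2h-1}{2h-1+2b}=\prod_{j=0}^{b-1}\frac{2M+1+2j}{2n+1+2j}\le\Big(\frac{M+b}n\Big)^b.\qquad\square$$

## 4. Lower and Upper Bounds on the Volume

In Sections 4.1–4.4, put
$$m=n-M,\qquad \epsilon=M/n=e^{-\ell},\qquad \Lambda=e^{\sqrt\ell}.$$
Probabilities refer to $\mathbb P_n$. We take $\epsilon_0$ small enough that constants and powers of $\ell$ can be absorbed into $\Lambda^C$, and that each of the finitely many factors $\Lambda^C$ below is at most $\epsilon^{-1/2}$.

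### 4.1 Intervals of High Intensity

The next proof uses the hyperbolic random walk associated with (2), as in [12], and a transfer-matrix estimate of the kind used in [13].

**Proposition 4.1.** There is a deterministic $B\in[1,\Lambda^C]$ such that
$$\mathbb P\big[\,w(t)\ge1/B\text{ for all }|t|\le1/(nB)\,\big]\ge\epsilon^{1/8}/B.$$

*Proof.* Define $A_0(z)=I$ and
$$A_{k+1}(z)=\frac1{\sqrt{1-|\alpha_k|^2}}\begin{pmatrix}1&-\bar\alpha_k\\-\alpha_k&1\end{pmatrix}\begin{pmatrix}z&0\\0&1\end{pmatrix}A_k(z).$$
By (2), $1/w\le\|A_m(z)\|^2$. We first control these matrices at $z=1$.

The matrix $A_k(1)$ sends $(1,1)$ and $(i,-i)$ to vectors $(u_k,\bar u_k)$ and $(v_k,\bar v_k)$. Put
$$\xi_k+i\eta_k=\frac{v_k}{u_k},\qquad \beta_k=\bar\alpha_k\frac{\bar u_k}{u_k},\qquad X_k+iY_k=i\,\frac{1+\beta_k}{1-\beta_k}.$$
By rotation invariance, the $\beta_k$ are independent and have the same laws as the $\alpha_k$. The recursion gives
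$$\xi_{k+1}=\xi_k+\eta_kX_k,\qquad \eta_{k+1}=\eta_kY_k,\qquad \eta_k=|u_k|^{-2}.$$
In particular,
$$\|A_k(1)\|^2\le|u_k|^2+|v_k|^2=(1+\xi_k^2+\eta_k^2)/\eta_k.\tag{8}$$

Let $\tilde{\mathbb P}$ have density $\sqrt{\eta_m}/Z$, where $Z=\prod_{k<m}\mathbb E\sqrt{Y_k}$. The $\beta_k$ remain independent under $\tilde{\mathbb P}$. Write $s=|\beta_k|^2$, so that $Y_k=(1-s)/|1-\beta_k|^2$. The angular mean of $\sqrt{Y_k}$ is at least
$$\sqrt{1-s}\,(1+s/4)\ge1-s/4-s^2.$$
Thus (5) gives
$$Z\ge\prod_{h=M+1}^n\Big(1-\frac1{8h}-\frac1{2h^2}\Big)\ge c\,\epsilon^{1/8}.$$

Complex conjugation shows that $\tilde{\mathbb E}X_k=0$. Since $Y_k$ is a Poisson kernel, a Möbius change of variable shows that $Y_k^a$ and $Y_k^{1-a}$ have equal angular means. Differentiating at $a=1/2$ gives $\tilde{\mathbb E}\log Y_k=0$.

Both $|X_k|$ and $|\log Y_k|$ are at most $4\sqrt s/(1-s)$, and $\sqrt{Y_k}\le2/\sqrt{1-s}$. Since $n-k\ge2$, it follows that
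$$\tilde{\mathbb E}\big(X_k^2+\log^2Y_k\big)\le C\,\mathbb E\big[s(1-s)^{-5/2}\big]\le\frac C{n-k}.$$
These bounds sum to at most $C\ell$ over $k<m$.

Apply the $L^2$ maximal inequality first to $\log\eta_k$, and then to $\xi_k$ stopped when $\eta_k$ exceeds $\Lambda^C$. With $\tilde{\mathbb P}$-probability at least $1/2$, all of $\eta_k$, $1/\eta_k$ and $|\xi_k|$, for $k\le m$, are at most $\Lambda^C$. Undoing the change of measure and using (8), we obtain a deterministic $B_0\le\Lambda^C$ such that
$$\mathbb P\Big[\max_{k\le m}\|A_k(1)\|\le B_0\Big]\ge\epsilon^{1/8}\Lambda^{-C}.$$

On this event, put $W_k=A_k(1)^{-1}A_k(z)$. Then
$$W_{k+1}=A_k(1)^{-1}\operatorname{diag}(z,1)A_k(1)\,W_k.$$
Since $\det A_k(1)=1$, its inverse also has norm at most $B_0$. Therefore
$$\|A_m(z)\|\le B_0(1+B_0^2|z-1|)^m\le eB_0\qquad\text{for }|t|\le(2\pi nB_0^2)^{-1}.$$
Take $B$ to be a sufficiently large fixed power of $\Lambda$. $\square$

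### 4.2 An Analytic Minorant

Let $g=\sum_{k\ge0}g_kz^k$ be the outer function with boundary modulus $\min(1,Bw)$. If $f$ is an analytic polynomial with $|f|\le1$ on the circle, then
$$w+B^{-1}\operatorname{Re}(z^{m+1}gf)\tag{9}$$
is an intensity with the same first $m$ moments as $w$. Its coefficient on tone $m+1+k$ differs from that of $w$ by $\widehat{gf}(k)/(2B)$. To use nearby tones, we need enough of the energy of $g$ to lie at low frequencies.

**Proposition 4.2.** There is a deterministic integer $K\in[n,n\Lambda^C]$ such that $\theta=\sum_{k<K}|g_k|^2$ satisfies
$$\mathbb E\big[\theta\,\mathbf 1\{\rho_m^2\le\Lambda\epsilon\}\big]\ge\epsilon^{1/8}\Lambda^{-C}.$$

*Proof.* Put $\delta=1/(nB)$, $L=\lceil2\ell/\delta\rceil$ and $r=1-1/L$. Let $\lambda$ be the probability measure $\frac\delta2t^{-2}dt$ on $\{t\in\mathbb R:|t|>\delta\}$.

Apply Markov's inequality to (7), with $b=\lceil\ell\rceil$. Outside an event of probability $2\epsilon$,
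$$\int w^{-1}d\lambda\le\epsilon^{-2},\qquad \rho_m^2\le\Lambda\epsilon.$$
These inequalities and the event of Proposition 4.1 hold together with probability at least $\epsilon^{1/8}/(2B)$.

On their intersection, $\log|g|$ vanishes for $|t|\le\delta$. The Poisson kernel at $r$ is at most $1/(4Lt^2)$ for $|t|\le1/2$. Jensen's inequality therefore gives
$$-\log|g(r)|\le\frac1{2L\delta}\int\log(1+w^{-1})\,d\lambda\le\frac{\log(1+\epsilon^{-2})}{4\ell}\le1.$$
Time translations preserve both $\mathbb P_n$ and $\rho_m$. Averaging over them and using Parseval's identity yields
$$\mathbb E\Big[\mathbf 1\{\rho_m^2\le\Lambda\epsilon\}\sum_k|g_k|^2r^{2k}\Big]\ge\frac{\epsilon^{1/8}}{2e^2B}.$$
Take $K=\lceil L\ell\rceil$. The terms with $k\ge K$ contribute at most $r^{2K}\le\epsilon^2$. $\square$

### 4.3 Lower Bound on the Gain

**Lemma 4.3.** Let $g$ be analytic in the disc with $|g|\le1$, and put $\theta=\sum_{k<K}|g_k|^2$. For a uniformly random $M$-element set $J\subset\{0,\dots,3K-1\}$, define
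$$\mathcal Z_J=\big\{(\widehat{gf}(k))_{k\in J}: f\text{ an analytic polynomial},\ \|f\|_\infty\le1\big\}.$$
Then
$$\mathbb E_J\operatorname{vol}\mathcal Z_J\ge M^{-M}\Big(\frac{2\theta}9-\frac M{3K}\Big)_+^{2M}.$$

*Proof.* Let $F=\sum_{l=0}^{2K}(1-|l-K|/K)z^l$ be the shifted Fejér kernel. It has $\|F\|_1=1$ and $\|F\|_2^2\ge2K/3$. For measurable $u$ with $|u|\le1$, the polynomial $f=F*u$ is admissible, and
$$\widehat{gf}(k)=\int u(t)V_k(t)\,dt,$$
where $V_k(t)$ is the $k$-th Fourier coefficient of $gF(\cdot-t)$. In particular, $|V_k|\le1$.

Let $\Sigma$ be the Gram matrix of $V_0,\dots,V_{3K-1}$. The map $u\mapsto g(F*u)$ is an $L^2$ contraction, so the eigenvalues of $\Sigma$ lie in $[0,1]$. Also,
$$\operatorname{tr}\Sigma=\sum_{0\le l\le k<3K}|g_{k-l}|^2|\hat F(l)|^2\ge2K\theta/3.$$

The sum of the principal $M\times M$ minors is the elementary symmetric polynomial $e_M$ of the eigenvalues. Summing over distinct indices one at a time gives $M!\,e_M\ge(\operatorname{tr}\Sigma-M)_+^M$. Hence
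$$\mathbb E_J\det\Sigma_J\ge\Big(\frac{2\theta}9-\frac M{3K}\Big)_+^M.\tag{10}$$

Fix $J$ and put $d=2M$. Let $W=e^{i\phi}(V_k(t))_{k\in J}\in\mathbb R^d$, with $\phi$ and $t$ independent and uniform. The set $\mathcal Z_J$ contains the zonoid of all $\mathbb E[\xi W]$ with $\xi=\xi(\phi,t)\in[-1,1]$. By Vitale's formula [14], this zonoid has volume $2^d\,\mathbb E|\Delta|/d!$, where $\Delta$ is the determinant of $d$ independent copies of $W$.

Circular symmetry gives $\mathbb E\Delta^2=d!\,2^{-d}(\det\Sigma_J)^2$. Hadamard's inequality gives $|\Delta|\le M^M$. Consequently,
$$\operatorname{vol}\mathcal Z_J\ge M^{-M}(\det\Sigma_J)^2.$$
Average over $J$, and use Jensen's inequality and (10). $\square$

*Proof of Theorem 2.1(a).* Take $S=[m]\cup(m+1+J)$, with $J$ as in Lemma 4.3 and independent of $\mathbf x$. By (9), $\mathcal F_S(\mathbf x)$ contains a translate of $\mathcal Z_J/(2B)$. By (4), $\operatorname{vol}\mathcal E_M\le(\pi e/M)^M$.

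Now apply (6), Lemma 4.3, Jensen's inequality and Proposition 4.2, noting that $M/(3K)\le\epsilon$:
$$\mathbb E_J\frac{\operatorname{vol}\mathcal E_S}{\operatorname{vol}\mathcal E_n}\ge(\pi e)^{-M}\left(\mathbb E\,\frac{(2\theta/9-\epsilon)_+}{2B\rho_m}\right)^{2M}\ge\big(\epsilon^{-3/4}\Lambda^{-C}\big)^M.$$
Some $J$ attains this bound. Each of the $M$ replaced tones is at least $n/2$, and each new tone is at most $n+3K$. The second factor in (1) is therefore at least $\Lambda^{-CM}$. $\square$

### 4.4 Upper Bound on the Gain

*Proof of Theorem 2.1(b).* Put $J=S\setminus[m]$ and $\gamma=n\gamma_J$. Since $\mathcal E_S\subset\mathcal E_m\times\mathcal E_J$, equations (1) and (4) give
$$G(S)\le n^M\operatorname{vol}(\operatorname{co}\gamma).$$
Here $|\gamma|\le2\sqrt M$ and $|\gamma'|=2\pi n\sqrt M$.

Split $\gamma$ into $M$ equal arcs, and let $Q_j$ be the convex hull of the origin and the $j$-th arc. Each arc can be covered by $1+2\pi/(\epsilon s)$ balls of radius $s\sqrt M$. Dudley's entropy bound shows that $Q_j$ has Gaussian width at most $C\sqrt{M\ell}$.

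Round the mass on each arc up to a multiple of $1/M$. This covers $\operatorname{co}\gamma$ by the Minkowski sums $\sum_j(a_j/M)Q_j$, where the $a_j$ are nonnegative integers with $\sum_ja_j\le2M$. There are at most $8^M$ such sums, each of Gaussian width at most $C\sqrt{M\ell}$. By Urysohn's inequality in $\mathbb R^{2M}$, each has volume at most $(C\ell/M)^M$. Thus $G(S)\le(C\ell n/M)^M$. $\square$

### 4.5 Arbitrary Curves

*Proof of Theorem 2.2.* For (a), use Theorem 2.1(a) with $M=\lfloor\epsilon_1n\rfloor$. Here $\epsilon_1\le\epsilon_0$ is fixed and small enough that $\frac34\ell-C\sqrt\ell\ge1$.

For (b), Stirling's formula gives $\nu_d=d^{O(1)}\sigma_{2n}$ when $d\in\{2n,2n+1\}$. The even case thus follows from (a). In the odd case, take the curve from (a), of length $L$, and attach an orthogonal segment of length $L/d$, traversed out and back. The hull is a cone, so its volume is multiplied by $L/d^2$. The length becomes $L(1+2/d)$. Hence $\iota$ decreases by a factor of at most $e^2d^2$.

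For (c), let $\mathcal W$ be the closed convex hull of $\{\mathbf 1_{[0,t]}:0\le t\le1\}$ in $L^2[0,1]$. Gao and Vitale [10] proved that its $d$-th intrinsic volume is $\kappa_d/d!$, where $\kappa_d$ is the volume of the unit ball. Orthogonal projections do not increase intrinsic volumes. Indeed, a hyperplane projection lies in the corresponding Steiner symmetral, and the general case follows by iteration and finite-dimensional approximation.

Parametrize a curve of length $L$ on $[0,1]$ at constant speed, and put $Af=\int f\gamma'$. Then $\gamma(t)-\gamma(0)=A\mathbf 1_{[0,t]}$ and $\operatorname{tr}AA^*=L^2$. If the hull has positive volume, $A$ is an orthogonal projection of rank $d$ followed by a map of determinant $\sqrt{\det AA^*}\le(L^2/d)^{d/2}$. Therefore
$$\iota(\gamma)\le\frac{\kappa_d}{d!\,d^{d/2}}.$$
For $d=2n$, the right-hand side equals $\pi^{2n}\sigma_{2n}$. $\square$

## 5. Capacity Results

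Consider the channel
$$y_k=\hat\mu(k)/k+\zeta_k,\qquad k\ge1,$$
with independent noise $\zeta_k\sim\mathcal{CN}(0,N_0)$. It idealizes a first-order low-pass emitter operated above its corner frequency. A receiver that demodulates the tones in $S$ has capacity $\mathsf C(S)$ per block. All other tones are free for shaping. This differs from the strictly band-limited model of [3], where the moment body is only an outer bound.

**Proposition 5.1.** For a fixed $n$-element set $S$,
$$\lim_{N_0\to0}\big(\mathsf C(S)-\mathsf C([n])\big)=\log G(S).$$
For a fixed receiver that retains any $2n$ real linear measurements, the corresponding limit superior is at most $2n\log\pi$.

*Proof.* Suppose that the noiseless outputs fill a convex body $\mathcal K\subset\mathbb R^{2n}$. A uniform input gives output entropy at least $\log\operatorname{vol}\mathcal K$.

For the converse, compare the output law with the density proportional to $\exp(-N_0^{-1/4}\operatorname{dist}(y,\mathcal K))$. Its normalizing integral tends to $\operatorname{vol}\mathcal K$, while $\mathbb E\operatorname{dist}(y,\mathcal K)\le\sqrt{nN_0}$ for every input. Thus the capacity is
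$$\log\operatorname{vol}\mathcal K-n\log(\pi eN_0)+o(1).$$
Taking $\mathcal K=\operatorname{co}\gamma_S$ proves the first claim.

General measurements may be assumed orthonormal. Then $\mathcal K$ is the hull of an orthogonal projection of $(z^{-k}/k)_{k\ge1}$. By Parseval's identity, the derivative of each real coordinate has mean square $2\pi^2$. The projected curve has length at most $2\pi\sqrt n$, so Theorem 2.2(c) applies. $\square$

For large $n$, demodulating the $n$ strongest tones therefore loses $\Theta(n)$ nats per block in the high-SNR limit. This holds in comparison with either the best $n$ tones or the best linear receiver of the same dimension.

## 6. Tone Reservation with a Single Tone

We now prove Theorem 2.3. Put
$$S_k=[N]\setminus\{k\},\qquad p=\sqrt2,\qquad q=2+\sqrt2,\qquad a=N^{\sqrt2-1},$$
so that $1/p+1/q=1$. By (1),
$$G(S_k)=(k/N)^2\operatorname{vol}\mathcal E_{S_k}/\operatorname{vol}\mathcal E_{N-1}.\tag{11}$$

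### 6.1 The Circular Symplectic Ensemble

Let $\mathbb Q$ be the law under which the $\alpha_l$ are independent and rotation invariant, with $|\alpha_l|^2\sim\operatorname{Beta}(1,2(N-1-l))$ for $l\le N-2$ and $|\alpha_{N-1}|=1$. We use two known results.

* Under $\mathbb Q$, $\Phi_N$ is the characteristic polynomial of the circular $\beta$-ensemble with $\beta=4$ (Killip and Nenciu [15]).
* For this ensemble and $0<s<\sqrt2$, the measure $|\Phi_N|^{2s}dt/\mathbb E|\Phi_N(1)|^{2s}$ converges in law to a subcritical Gaussian multiplicative chaos (Lambert and Najnudel [16]). The limit almost surely gives positive mass to every arc.

The exponent in Theorem 2.3 is $1-(\sqrt2-1)^2$. The number $(\sqrt2-1)^2$ also occurs as the Fourier dimension of this chaos at $s=1$ [17], although we do not use that result.

The angular mean of $|1-\alpha|^{2s}$ is $1+s^2|\alpha|^2+O(|\alpha|^4)$. Hence, under either $\mathbb P_N$ or $\mathbb Q$, equation (2) gives
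$$\mathbb E|\Phi_m(z)|^{2s}\le CN^{s^2/2}\qquad(m\le N,\ 1\le s\le2).\tag{12}$$
Under $\mathbb Q$ with $m=N$, the reverse inequality holds with a constant $c$. We also use the Hausdorff–Young inequality in the form
$$\Big(\frac1N\sum_k|\hat f(k)|^q\Big)^{1/q}\le N^{-1/q}\|f\|_p=a\,\frac{\|f\|_p}{N^{p/2}}.\tag{13}$$

### 6.2 Upper Bound

Let $U=|\Phi_N|^2$. Let $u$ be a unit vector in the $k$-th coordinate plane, and let $P_u$ be the orthogonal projection along $u$. By (3), $\rho_N$ is concave, tends to zero at the boundary of $\mathcal E_N$, and satisfies $|\partial_u\rho_N|\le2|\hat U(k)|$.

On each chord through the interior, the total variation of $\rho_N^\eta$ increases to $2$ as $\eta\downarrow0$. Therefore
$$\operatorname{vol}(P_u\mathcal E_N)\le\lim_{\eta\downarrow0}\eta\int\rho_N^{\eta-1}|\hat U(k)|\,d\mathbf x=\frac{\pi^N}{(2N-2)!!}\,\mathbb E_{\mathbb Q}|\hat U(k)|.$$
The equality follows by changing to the coordinates $\alpha_l$.

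For any convex body $\mathcal K$ and orthonormal $u,v$, the local Loomis–Whitney inequality [18] states that
$$\operatorname{vol}(\mathcal K)\operatorname{vol}(P_uP_v\mathcal K)\le2\operatorname{vol}(P_u\mathcal K)\operatorname{vol}(P_v\mathcal K).$$
Apply it with $u,v$ spanning the $k$-th coordinate plane. Using (4), (11) and $(2N-1)!!\,(2N-3)!!\le((2N-2)!!)^2$, we obtain
$$G(S_k)\le2\pi\big(\mathbb E_{\mathbb Q}|\hat U(k)|\big)^2.$$
Minkowski's inequality, (12) and (13) now give
$$\frac1N\sum_kG(S_k)\le2\pi\Big[\mathbb E_{\mathbb Q}\Big(\frac1N\sum_{k=1}^N|\hat U(k)|^2\Big)^{1/2}\Big]^2\le Ca^2.$$

### 6.3 Lower Bound

Now put $j=\lceil\log N\rceil$, $m=N-j$ and $U=|\Phi_m|^2$. Each $o(1)$ below denotes a deterministic sequence.

**Lemma 6.1.** With $\mathbb P_N$-probability tending to one,
$$\rho_m\le N^{-1/2+o(1)},\qquad \|U\|_p\le N^{p/2+o(1)},$$
and there are $t_1\in[5/24,7/24]$ and $t_2\in[-1/24,1/24]$ with $U(t_1),U(t_2)\ge N^{\sqrt2-o(1)}$.

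*Proof.* The first two bounds follow from (7), (12) and Markov's inequality.

For the peaks, work first under $\mathbb Q$. Fix an arc $I$ and exponents $1<s<s'<\sqrt2$. By [16] and the two-sided form of (12), with probability tending to one,
$$\max_I|\Phi_N|^2\ge\left(\frac{\int_I|\Phi_N|^{2s'}}{\int|\Phi_N|^{2s}}\right)^{1/(s'-s)}\ge N^{(s+s')/2-o(1)}.$$
Let $s,s'$ tend to $\sqrt2$. By (2),
$$|\Phi_N|\le|\Phi_m|\exp\sum_{l\ge m}|\alpha_l|.$$
The sum has mean $O(\sqrt j)=o(\log N)$. This gives the peaks of $U$ under $\mathbb Q$.

On $(\alpha_0,\dots,\alpha_{N-2})$, the density of $\mathbb P_N$ with respect to $\mathbb Q$ is $\rho_{N-1}/\mathbb E_{\mathbb Q}\rho_{N-1}$. Its second moment is
$$\prod_{h=1}^{N-1}\frac{(2h+1)^2}{2h(2h+2)}\le C.$$
The Cauchy–Schwarz inequality transfers the conclusion to $\mathbb P_N$. $\square$

On the event of Lemma 6.1, define
$$U_b(t)=U(t)\cos^{2j}\pi(t-t_b)\quad(b=1,2),\qquad D_k=\operatorname{Im}\big(\hat U_1(k)\overline{\hat U_2(k)}\big).$$
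The $U_b$ are nonnegative trigonometric polynomials of degree at most $N$. By (3), $\int U_b\,d\mu\le\rho_m$.

**Lemma 6.2.** On this event, at least $N^{1-o(1)}$ indices $k\in[N]$ satisfy $|D_k|\ge a^2N^{-o(1)}$.

*Proof.* The Hausdorff–Young and Hölder inequalities give $\|U\|_\infty\le N^{\sqrt2+o(1)}$. Hence
$$\|U\|_2^2\le\|U\|_\infty^{2-p}\|U\|_p^p\le N^{2\sqrt2-1+o(1)}.$$
Put $\tau=t_1-t_2$ and $f(t)=\int U_1(s+t)U_2(s)\,ds$. By Bernstein's inequality, $U_b$ stays above $U_b(t_b)/2$ within distance $N^{-1-o(1)}$ of $t_b$. Thus $f(\tau)\ge N^{2\sqrt2-1-o(1)}$.

On the other hand, $|\cos2\pi\tau|\le1/2$, so
$$|\cos\pi(s-\tau-t_1)\cos\pi(s-t_2)|\le3/4\quad\text{for all }s.$$
It follows that $f(-\tau)\le(3/4)^{2j}\|U\|_2^2\le N^{-1/2}\|U\|_2^2$.

Since $f(\tau)-f(-\tau)=-4\sum_{k=1}^ND_k\sin2\pi k\tau$, we conclude that
$$\frac1N\sum_{k=1}^N|D_k|\ge a^2N^{-o(1)}.$$
By (13) and $0\le U_b\le U$, we also have
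$$\Big(\frac1N\sum_{k=1}^N|D_k|^{q/2}\Big)^{2/q}\le a^2N^{o(1)}.$$
Because $q/2>1$, the Paley–Zygmund inequality proves the claim. $\square$

To finish, draw $\mathbf x$ from $\mathbb P_N$ and draw $k$ uniformly and independently from $[N]$. Let $\mathcal F$ be the planar section of $\mathcal E_N$ through $\mathbf x$ in which only coordinate $k$ varies. By Fubini's theorem, (4) and (11),
$$\frac1N\sum_kG(S_k)=\frac\pi{2N-1}\,\mathbb E\,\frac{(k/N)^2}{\operatorname{area}\mathcal F}.\tag{14}$$

Consider the Macbeath region $\mathcal M=\{v:\mathbf x\pm v\in\mathcal F\}$. Moving coordinate $k$ by $v$ changes $\int U_b\,d\mu$ by $2\operatorname{Re}(\hat U_b(k)\bar v)$, and this integral must remain nonnegative. Thus every $v\in\mathcal M$ satisfies
$$|\operatorname{Re}(\hat U_b(k)\bar v)|\le\rho_m/2,\qquad b=1,2.$$
Hence $\operatorname{area}\mathcal M\le\rho_m^2/|D_k|$. By Lemmas 6.1 and 6.2, there is $\delta=N^{-o(1)}\in(0,1)$ such that
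$$\mathbb P\big[\operatorname{area}\mathcal M\le(\delta Na^2)^{-1}\big]\ge\delta.\tag{15}$$

Conditionally on $k$ and the section, $\mathbf x$ is uniform in $\mathcal F$. Place the origin at the centroid of $\mathcal F$, so that $-\mathcal F/2\subset\mathcal F$. With probability at least $1-\delta/4$, we have $\mathbf x\in(1-\delta/8)\mathcal F$, and then $\mathcal M\supset(\delta/16)\mathcal F$. Also, $k\ge\delta N/4$ with probability at least $1-\delta/4$.

Combining these facts with (15), with probability at least $\delta/2$ we have both
$$k/N\ge\delta/4,\qquad \operatorname{area}\mathcal F\le\frac{256}{\delta^3Na^2}.$$
By (14), the mean gain is at least $c\,\delta^6a^2=N^{2\sqrt2-2-o(1)}$. This proves Theorem 2.3. $\square$
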